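# The Cost of Derandomizing the Random Allocation in Submodular Welfare

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that $m$ items are to be divided among $n$ players who share one monotone submodular utility function. Vondrák [21] proved that a uniformly random allocation, which never looks at the function, achieves a $(1-1/e)$-approximation. As $n$ grows, this factor is optimal for polynomially many value queries. We ask how far the randomness in this solution can be reduced.

We prove that for $m\ge n\log n$, an algorithm that uses $\rho$ random bits and $r$ adaptive rounds of $q$ value queries achieves a constant factor only if
$$\rho+r\log(q+1)=\Omega(\log^2 n/\log\log n).$$
In particular, no fixed list of $n^{o(\log n/\log\log n)}$ allocations always contains a constant-factor solution. A deterministic algorithm with $\mathrm{poly}(n)$ queries needs $\Omega(\log n/\log\log n)$ rounds, although the randomized algorithm needs none.

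The exponent 2 is optimal for $n\log n\le m\le n\cdot 2^{(\log n)^{o(1)}}$. In this range we show, by a non-explicit construction, that $(\log n)^{2+o(1)}$ random bits and no queries suffice for a $(1-1/e-\epsilon)$-approximation, for every fixed $\epsilon>0$. For general $m=\mathrm{poly}(n)$, the construction uses at most $(\log n)^{3+o(1)}$ bits.

**Keywords:** Submodular functions, combinatorial auctions, derandomization, adaptivity

## 1. INTRODUCTION

A *utility function* in this paper is a function $w:2^{[m]}\to\mathbb R_+$ with $w(\emptyset)=0$ that is monotone and submodular. That is, the marginal value $w_S(j)=w(S+j)-w(S)$ is nonnegative and does not increase as $S$ grows. An *allocation* is a sequence $\mathbf S=(S_1,\dots,S_n)$ of disjoint sets of items. Its *welfare* is $w(\mathbf S)=\sum_i w(S_i)$, and $OPT$ denotes the maximum welfare. We write $\log$ for the logarithm to base 2.

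### 1.1 Equal players

The continuous greedy algorithm [21] gives a $(1-1/e)$-approximation for the Submodular Welfare Problem, in which each player has a utility function of their own. A better constant requires exponentially many value queries [16]. This hardness persists in the following special case.

**Submodular Welfare with equal players.** *Given $n$ and a value oracle for a utility function $w$, find an allocation maximizing $w(\mathbf S)$.*

Two observations in Section 5 of [21] lead to our question. The first is that with equal players the continuous greedy trajectory can be taken to be independent of $w$. Hence the uniformly random allocation achieves $1-1/e$. The second is that rounding cannot be replaced by taking the best of the polynomially many allocations that the algorithm visits. On an instance with equal players, each of them may have welfare $OPT/n$.

The second observation rules out one particular short list. Since a random allocation is good for every $w$, one might expect that a better chosen list would work. For any class of $2^{\mathrm{poly}(m)}$ utility functions this is true, by sampling and a union bound. We show that it fails for the class of all utility functions, even if we ask only for a constant factor.

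### 1.2 Derandomization and adaptivity

If adaptivity is unlimited, randomness is unnecessary: Buchbinder and Feldman [4] gave a deterministic $(1-1/e-\epsilon)$-approximation under any matroid constraint. Lower bounds on the number of adaptive rounds were proved by Balkanski and Singer [3] and by Li, Liu and Vondrák [15]. Those bounds hold for randomized algorithms, so they cannot extend to our problem, which a randomized algorithm solves without queries. Nisan [17] separated deterministic from randomized parallel algorithms for bipartite matching, with a restricted number of demand queries per round.

The closest work on fixed lists concerns *universal sets* for unconstrained maximization of a nonnegative submodular function. These were studied by Chekuri, Ueltzen and Vondrák [6] and by Adamczyk, Ueltzen and Vondrák [1]. There the natural random solution has density $1/2$. In our monotone problem, a constant factor is trivial at constant density, and the difficulty comes from the density $1/n$ tending to zero.

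Balcan and Harvey [2] constructed matroids whose rank is low on many prescribed sparse sets, provided that the sets expand well. We cannot assume expansion, because the algorithm chooses the sets. Overlaps can force a submodular function to be small in unexpected places, as in Razborov's theorem on submodular complexity measures [19]. We know of no earlier result excluding a constant factor for polynomial lists of allocations.

### 1.3 Our results

Our main result (Theorem 4.1) holds for $m\ge n\log n$. An algorithm with $\rho$ random bits and $r$ rounds of $q$ value queries has approximation factor at most
$$O\left(\left(\frac{(\rho+r\log(q+1)+\log n)\,\log\log n}{\log^2 n}\right)^{1/3}\right).$$
Its running time is unrestricted, and its output need not consist of sets that it has queried.

The proof has two parts. In Section 3, we take an arbitrary list of allocations and construct a utility function on which all of them are poor. In Section 4, we show that a round of $q$ queries is worth no more against this construction than $\log(q+1)$ random bits.

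In Section 5, we show that for fixed $\epsilon>0$ and $m\ge n\ge4$, the factor $1-1/e-\epsilon$ can be achieved without queries using
$$O_\epsilon\big(\log n\cdot\log m\cdot\log(m/n+\log m)\cdot\log\log m\big)$$
random bits (Theorem 5.4). Thus, for $n\log n\le m\le n\,\mathrm{polylog}(n)$, the least number of bits lies between $\Omega(\log^2n/\log\log n)$ and $O(\log^2 n\,(\log\log n)^2)$. These bounds apply to every constant factor below $1-1/e$. For larger $m$, a wider gap remains; see Section 6.

*Remark.* The hard utility function is modeled on description length. A listed bundle has a short description, and a random bundle does not. Description length satisfies submodular inequalities up to logarithmic errors [10]. On bundles of about $b$ items, these errors can be repaired at a cost of roughly $b^2\log b$. A random bundle is worth $b\log n$. The repair is therefore affordable until $b$ is nearly $\log n$, which explains the threshold $\log^2 n$.

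## 2. PRELIMINARIES

**Algorithms.** A *$(\rho,r,q)$-algorithm* draws $\rho$ fair random bits, makes $r$ rounds of at most $q$ value queries each, and returns an allocation. The queries of a round may depend on the bits and on the exact answers in earlier rounds. The algorithm may depend arbitrarily on $m$ and $n$. It achieves factor $\alpha$ if its expected welfare is at least $\alpha\cdot OPT$ for every utility function. An algorithm with $r=0$ is *blind*.

**Submodularity.** A set function $f$ is submodular if and only if
$$f(S+i+j)+f(S)\le f(S+i)+f(S+j)\tag{1}$$
for all $S$ and all distinct $i,j\notin S$.

Let $(O_1,\dots,O_n)$ be an optimal allocation. Summing $w(O_i)\le w(S)+\sum_{j\in O_i}w_S(j)$ over $i$ gives
$$\sum_{j\in[m]}w_S(j)\ge OPT-n\,w(S)\qquad\text{for every }S.\tag{2}$$
Also, any $n$ items can be given to different players, so
$$\sum_{j\in[m]}w(\{j\})\le\lceil m/n\rceil\,OPT.\tag{3}$$

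**Standard tools.** We use Brouwer's theorem: a continuous map from a nonempty compact convex subset of $\mathbb R^k$ to itself has a fixed point.

We also use Gaussian concentration [13]. If $\xi$ is a standard Gaussian vector, $G$ is $c$-Lipschitz, and $M$ is the mean or a median of $G(\xi)$, then
$$\Pr[G(\xi)\ge M+u]\le e^{-u^2/2c^2}\qquad(u>0).\tag{4}$$

## 3. A HARD UTILITY FUNCTION FOR ANY SHORT LIST

We first construct a finite substitute for description length. The last term of (5) below joins two conditionally independent extensions of a set. This operation is familiar from information inequalities [22].

**LEMMA 3.1.** *Let $X$ be a finite set, let $2\le B\le|X|$ be an integer, and let $\ell\ge\log(9B^2)$. Let $\mathcal Q$ be a family of at most $M$ subsets of $X$, where $M\ge1$. There is a nonnegative function $h$ on the subsets of $X$ of size at most $B$, with $h(\emptyset)=0$, which satisfies the following on its domain:*

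*(a) $\sum_{|S|=t}2^{-h(S)}\le1$ for each $t$;*

*(b) $h(Q)\le\log(6M)$ for $Q\in\mathcal Q$;*

*(c) $h(S+i)\ge h(S)-\ell$;*

*(d) $h(S+i+j)+h(S)\le h(S+i)+h(S+j)+\ell$ for distinct $i,j\notin S$.*

PROOF. For $1\le|S|\le B$, put
$$p_0(S)=\frac16\left(\binom{|X|}{|S|}^{-1}+\frac{\mathbf 1[S\in\mathcal Q]}{M}\right).$$
Let $\mathcal P$ consist of the vectors $p\ge p_0$ with $\sum_{|S|=t}p(S)\le1$ for $1\le t\le B$. This set is nonempty, compact and convex.

For $p\in\mathcal P$, define $D_p(R)=\sum_{k\notin R}p(R+k)$ if $|R|<B$, and $D_p(R)=0$ if $|R|=B$. Note that $D_p(R)>0$ in the first case. For $t<B$,
$$\sum_{|R|=t}D_p(R)=(t+1)\sum_{|S|=t+1}p(S)\le B.$$

Consider the continuous map
$$\Phi(p)(S)=p_0(S)+\frac{D_p(S)}{3B}+\frac1{3B}\sum_{\{i,j\}\subseteq S}\frac{p(S-i)\,p(S-j)}{D_p(S-i-j)},\tag{5}$$
where the sum is over two-element subsets. Summed over the sets of size $t$, each of the first two terms contributes at most $1/3$. The third term vanishes for $t=1$. For $t\ge2$, we group its summands by $R=S-i-j$ and obtain at most
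$$\frac1{3B}\sum_{|R|=t-2}\frac{D_p(R)^2}{D_p(R)}\le\frac13.$$
Hence $\Phi$ maps $\mathcal P$ to itself, and it has a fixed point $p$.

Set $p(\emptyset)=1$ and $h=-\log p$. Nonnegativity, (a) and (b) follow from $p\in\mathcal P$. For $|R|<B$, we have
$$p(R)\ge D_p(R)/(3B).$$
This follows from (5) if $R\neq\emptyset$, and from $D_p(\emptyset)\le1$ otherwise. It implies (c). Together with the last term of (5), it also gives
$$p(R+i+j)\ge\frac{p(R+i)\,p(R+j)}{3B\,D_p(R)}\ge\frac{p(R+i)\,p(R+j)}{9B^2\,p(R)},$$
which is (d). $\square$

Next, we remove the errors by adding a concave quadratic function of $|S|$. Csirmaz [8] uses such a correction in the context of secret sharing.

**LEMMA 3.2.** *Let $n\ge4$, $m\ge n\log n$ and $N\ge1$. Put*
$$L=\log n,\qquad s=\log(6Nn),\qquad \ell=\log(9L^2),\qquad\theta=(s\ell/L^2)^{1/3},$$
*and assume $\theta\le1$. There is a convex class $\mathcal K$ of utility functions with values in $[0,1]$ such that:*

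*(a) every $w\in\mathcal K$ has $OPT\ge n/2$;*

*(b) for every list $\mathcal L$ of at most $N$ allocations, some $w^{\mathcal L}\in\mathcal K$ satisfies $w^{\mathcal L}(\mathbf S)\le8\theta n$ for all $\mathbf S\in\mathcal L$.*

PROOF. Observe that $\theta^2L/\ell=s/(\theta L)\ge1$. Define
$$b=\lceil\theta^2L/\ell\rceil,\qquad B=\lceil2\theta L/\ell\rceil,\qquad C=bL/2.$$
Then $b\le2\theta^2L/\ell\le B$ and $2\le B\le3\theta L/\ell\le L$. Consequently,
$$s\le\theta bL,\qquad \ell B\le3\theta L,\qquad \ell B^2/2\ge C\ge1.\tag{6}$$

Fix a set $X$ of $bn\le m$ items. Let $\mathcal K$ be the class of utility functions with values in $[0,1]$ whose average over the $b$-subsets of $X$ is at least $1/2$. This class is convex. A random partition of $X$ into $n$ sets of size $b$ proves (a).

Given $\mathcal L$, let $\mathcal Q$ consist of the sets $S_i\cap X$ for $\mathbf S\in\mathcal L$ and $i\in[n]$. Apply Lemma 3.1 with $M=Nn$. For $S\subseteq X$ with $|S|\le B$, put
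$$G(S)=h(S)+\ell\sum_{u=0}^{|S|-1}(B-u).$$
The added term has increments at least $\ell$ and second differences $-\ell$. By Lemma 3.1(c) and (d), $G$ is monotone and satisfies (1) on its domain. For $|S|\in\{B-1,B\}$, we have $G(S)\ge\ell B^2/2\ge C$.

Define $f(S)=\min\{G(S),C\}$ if $|S|\le B$, and $f(S)=C$ for larger subsets of $X$. This function is monotone. For $|S|\le B-2$, inequality (1) survives the truncation because $G$ is monotone. For $|S|\ge B-1$, all four terms of (1) equal $C$. Therefore
$$w^{\mathcal L}(S)=f(S\cap X)/C$$
is a utility function with values in $[0,1]$.

By Lemma 3.1(a), at most $2^C$ sets of size $b$ have $h(S)<C$. There are $\binom{bn}{b}\ge n^b=2^{2C}$ sets of size $b$ in all. So at least half of them have value 1, and $w^{\mathcal L}\in\mathcal K$.

Finally, every $Q\in\mathcal Q$ satisfies $f(Q)\le s+\ell B|Q|$. For $|Q|\le B$ this follows from Lemma 3.1(b), and for $|Q|>B$ it follows from (6). The bundles of an allocation contain at most $bn$ items of $X$ in total. Hence, for $\mathbf S\in\mathcal L$,
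$$w^{\mathcal L}(\mathbf S)\le\frac{n(s+\ell Bb)}{C}\le\frac{4\theta bLn}{bL/2}=8\theta n.\qquad\square$$

A blind algorithm has at most $2^\rho$ possible outputs, so Lemma 3.2 already proves the main result for $r=0$.

## 4. ALGORITHMS WITH VALUE QUERIES

With queries, the argument appears circular: the hard function depends on the output, and the output depends on the function. A single exact answer can also steer the algorithm to any allocation. We resolve this in two steps.

- We round all values using one common random shift. A round of $q$ queries then has at most $q+1$ outcomes. Shifted rounding goes back to Saks and Zhou [20], and the same count appears in list replicability [9].
- The distribution of the output now depends continuously on the function, so we can take a fixed point. Topological arguments have been used for lower bounds on replicability [5].

**THEOREM 4.1.** *There is an absolute constant $c$ such that for $n\ge4$ and $m\ge n\log n$, every $(\rho,r,q)$-algorithm for Submodular Welfare with equal players has approximation factor at most*
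$$c\left(\frac{(\rho+r\log(q+1)+\log n)\log\log n}{\log^2n}\right)^{1/3}.$$

PROOF. Put $N_0=2^\rho(q+1)^r$ and $N=2nN_0$, and let $\theta$ be as in Lemma 3.2. It suffices to bound the factor by $40\theta$. We may therefore assume $\theta\le1/4$. Note that $\theta\ge1/n$. Fix the class $\mathcal K$, and fix a function $w^{\mathcal L}$ for each list $\mathcal L$ of at most $N$ allocations.

*Rounding the values.* Let $\kappa=\theta/(3m^2)$. For $w\in\mathcal K$ and $U\in[0,1)$, define
$$w^U(S)=\kappa\left\lfloor\frac{w(S)}\kappa+U\right\rfloor+2\kappa\sum_{u=0}^{|S|-1}(m-u).$$
For fixed $U$, the errors caused by the floor all lie in one interval of length $\kappa$. They change a marginal value by at most $\kappa$, and the difference between the two sides of (1) by at most $2\kappa$. The second term compensates for both changes. Thus $w^U$ is a utility function, and $|w^U(S)-w(S)|\le\theta$ for all $S$.

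*From functions to distributions.* Let $\mu(w)$ be the distribution of the algorithm's output on $w^U$, where both $U$ and the random bits are uniform. For $w,w'\in\mathcal K$,
$$\Pr_U[w^U\ne (w')^U]\le\sum_S|w(S)-w'(S)|/\kappa.$$
Hence $\mu(w)$ is continuous in $w$.

We claim that $\mu(w)$ is supported on at most $N_0$ allocations. Fix the random bits. As a function of $U\in[0,1)$, each value $w^U(S)$ is a step function with at most one jump. On an interval where all earlier answers are constant, the next round consists of the same queries. These split the interval into at most $q+1$ intervals with constant answers. After $r$ rounds, there are at most $(q+1)^r$ intervals, and the output is constant on each. This proves the claim.

*From distributions to functions.* For a distribution $\nu$ on allocations and $t\in[1,2]$, let
$$\mathcal L_t(\nu)=\{\mathbf S:\nu(\mathbf S)\ge t/N\}.$$
This list has at most $N$ members. Define
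$$w[\nu]=\int_1^2w^{\mathcal L_t(\nu)}\,dt.$$
This is a finite convex combination, so it lies in $\mathcal K$. The lists for $\nu$ and $\nu'$ differ only on a set of $t$ of measure at most $N\|\nu-\nu'\|_1$. So $w[\nu]$ is continuous in $\nu$. Since welfare is linear in the utility function,
$$\nu(\mathbf S)\ge2/N\quad\Longrightarrow\quad w[\nu]\,(\mathbf S)\le8\theta n.\tag{7}$$

*The fixed point.* By Brouwer's theorem, some distribution satisfies $\nu=\mu(w[\nu])$. Write $w=w[\nu]$. The support of $\nu$ has size at most $N_0$, so the allocations not covered by (7) have total probability at most $2N_0/N=1/n$. Each has welfare at most $n$. Therefore
$$\mathbf E_{\mathbf S\sim\nu}[w(\mathbf S)]\le8\theta n+1\le9\theta n.$$

By the definition of $\mu$, there is a fixed $U$ for which the algorithm, run on $w^U$, has expected $w$-welfare at most $9\theta n$. Its expected $w^U$-welfare is then at most $10\theta n$. The optimum for $w^U$ is at least $n/2-\theta n\ge n/4$. $\square$

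### 4.1 An example on the tradeoff between rounds and queries

For $m=n\lceil\log n\rceil$, the bound on $r\log(q+1)$ is tight up to a factor $O(\log\log n)$, for every $1\le r\le\log n$.

*Example.* Split the items into $K=\lceil\log n\rceil$ groups of size $n$. Call an allocation *transversal* if each player gets one item from each group.

Some transversal allocation $\mathbf O$ has welfare at least $(1-1/e)OPT$. To see this, start with a player's bundle in the uniformly random allocation. One group at a time, replace the independent sample from that group by a single uniform item. By submodularity, the expected value does not decrease. The resulting bundle is distributed as in a random transversal allocation.

Now process the groups in $r$ batches of at most $\lceil K/r\rceil$ groups. For each batch, query every extension of every current bundle by one item from each group of the batch. Then choose the best transversal allocation of the batch. This takes $q\le n^{\lceil K/r\rceil+1}$ queries per round, so $r\log(q+1)=O(\log^2n)$.

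Let $\mathbf S$ be the output. In each batch, the gain is at least the gain from following $\mathbf O$. Summing over batches and using submodularity gives $w(\mathbf S)\ge w(\mathbf O)-w(\mathbf S)$. So this deterministic algorithm achieves factor $(1-1/e)/2$.

## 5. A BLIND ALLOCATION WITH FEW RANDOM BITS

A transversal allocation generated by independent cyclic shifts of the groups uses about $(m/n)\log n$ bits. In this section, we show that the linear dependence on $m/n$ is unnecessary.

The analysis of continuous greedy uses the independence of an item from the set to which it is added. We replace independence by a weaker property: an item can be resampled while almost never disturbing the rest of its bundle. Each item reads its own projection of one Gaussian vector, and the projections are nearly orthogonal. This is a geometric analogue of the designs of Nisan and Wigderson [18].

Fix $0<\epsilon\le1/10$ and $m\ge n\ge4$. Put $K=\lceil m/n\rceil$ and $P=\lceil1/\epsilon\rceil$. Choose $d=O_\epsilon(\log n)$ with $(3/2)^{-d/2}\le\epsilon^2/(nP)$, and let $\tau=\epsilon/\sqrt d$. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\xi$ for a vector with this distribution.

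A point $y$ of a convex set $C$ is *$t$-deep in $C$* if $\Pr[y+t\xi\in C]\ge3/4$. By convexity, it is then $t'$-deep for every $0<t'\le t$.

**LEMMA 5.1.** *Let $y$ be $t$-deep in a convex set $C$.*

*(a) The open ball of radius $t/2$ around $y$ lies in $C$.*

*(b) Let $\alpha,\delta\in(0,1)$ and $\Lambda=4+\sqrt{8\ln(1/\delta)}$. Let $y'$ be Gaussian with $|\mathbf E[y']-y|\le\alpha t/4$ and covariance at most $\sigma^2I$, where $0<\sigma\Lambda\le\alpha t/3$. Then $y'$ is $(1-\alpha)t$-deep in $C$ with probability at least $1-\delta$.*

PROOF. Let $C_0=(C-y)/t$. If $C_0$ missed a point of norm less than $1/2$, it would lie in a halfspace of Gaussian measure less than $0.7$. This proves (a).

Let $G(x)=\inf\{a>0:x\in aC_0\}$. This function is convex and positively homogeneous. By (a), it is 2-Lipschitz. The median of $G(\xi)$ is at most 1, so integrating (4) gives $\mathbf E[G(\xi)]\le1+\sqrt{2\pi}<4$.

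By Jensen's inequality, the same bound on the mean holds for any centered Gaussian $\zeta$ with covariance at most $I$. By (4), $G(\zeta)\le\Lambda$ with probability at least $1-\delta$. With this probability, therefore,
$$G((y'-y)/t)\le\alpha/2+\alpha/3<\alpha.$$
In that case $y'=(1-\alpha)y+\alpha z$ for some $z\in C$. It follows that $y'+(1-\alpha)t\xi\in C$ whenever $y+t\xi\in C$. $\square$

We need many small convex cells in which most points are deep. We obtain them by Poisson matching [14]. Correlated sampling was used to build partitions with small boundary in [11].

**LEMMA 5.2.** *There are disjoint convex cells in $\mathbb R^d$, each with a label in $\mathbb Z_n\times[P]$, with the following property. For every label $(a,k)$, the set $A_{a,k}$ of points that are $\tau$-deep in a cell with this label satisfies*
$$\gamma(A_{a,k})\ge p:=\frac{1-6\epsilon}{nP}.$$

PROOF. Let $\varphi_y$ be the density of $y+\xi$. Take a Poisson process of unit intensity on $\mathbb R^d\times(0,\infty)$. The cell of a process point $(z,u)$ consists of those $y$ for which this point is the unique minimizer of $u/\varphi_y(z)$. After taking logarithms, each comparison is linear in $y$. So the cells are convex.

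Fix $y,y'$. Let $\psi=\min\{\varphi_y,\varphi_{y'}\}$ and $J=\int\psi$. The cell of $(z,u)$ contains both $y$ and $y'$ exactly when no other process point $(z',u')$ satisfies
$$u'\le u\max\left\{\frac{\varphi_y(z')}{\varphi_y(z)},\frac{\varphi_{y'}(z')}{\varphi_{y'}(z)}\right\}.$$
The volume $v(z,u)$ of this region lies between $u/\psi(z)$ and $u(2-J)/\psi(z)$. By the Mecke formula [12], the probability that $y$ and $y'$ share a cell is $\iint e^{-v(z,u)}\,du\,dz$. It therefore lies between $J/(2-J)$ and $J$. The standard bounds $1-|y-y'|/2\le J\le e^{-|y-y'|^2/8}$ give
$$1-|y-y'|\le\Pr[y,y'\text{ share a cell}]\le e^{-|y-y'|^2/8}.$$

Now let $y\sim\gamma$. The lower bound shows that $y$ and $y+\tau\xi$ fail to share a cell with probability at most $\epsilon$. By Markov's inequality, $y$ is $\tau$-deep in a cell with probability at least $1-4\epsilon$.

Applying the upper bound to an independent $y'\sim\gamma$, we see that the cell of $y$ has expected measure at most $(3/2)^{-d/2}$. So its measure exceeds $\epsilon/(nP)$ with probability at most $\epsilon$.

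Hence, in some realization, the $\tau$-deep points of cells of measure at most $\epsilon/(nP)$ have total measure at least $1-5\epsilon$. Assign such cells to one label until their deep points have measure at least $p$, and then move to the next label. Each label uses less than $(1-5\epsilon)/(nP)$, so all $nP$ labels are served. Discard the remaining cells. $\square$

**The projections.** Set
$$\beta=6K+\log(2m),\qquad\delta=\frac{\epsilon}{2PK\beta},\qquad\Lambda=4+\sqrt{8\ln(1/\delta)},\qquad\eta=\frac{\tau}{20P\Lambda}.$$
Fix $d\times T$ matrices $V_1,\dots,V_m$ with orthonormal rows such that $\|V_{j'}V_j^\top\|\le\eta$ in operator norm for $j\ne j'$.

Independent uniformly random matrices have this property with positive probability once $m^2\,81^d\,e^{-T\eta^2/8}<1$. Indeed, it suffices to bound the bilinear forms by $\eta/2$ on a $1/4$-net of the sphere of size $9^d$. Each such bound fails with probability at most $e^{-T\eta^2/8}$. Thus we can take
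$$T=O\big((d+\log m)/\eta^2\big)=O_\epsilon\big(\log n\,\log m\,\log(K+\log m)\big).\tag{8}$$

We identify the players with $\mathbb Z_n$. Each item $j$ has a fixed shift $\pi_j\in\mathbb Z_n$, chosen in Lemma 5.3. Given $g\in\mathbb R^T$, item $j$ *points to player $i$ in phase $k$* if $V_jg$ lies in a cell with label $(i+\pi_j,k)$.

**The Blind Allocation.**

1. Draw a standard Gaussian vector $g\in\mathbb R^T$.
2. Round each coordinate to the nearest multiple of $\tau/(8\sqrt T)$, obtaining $\hat g$.
3. Give each item to the player to whom it points under $\hat g$, if there is one.

**Resampling an item.** Define depth thresholds $t_k=\tau(1-1/P)^k$ for $0\le k\le P+1$. All of them are at least $\tau/4$.

Fix an item $j$. Take independent standard Gaussian vectors $g'\in\mathbb R^T$ and $Y\in\mathbb R^d$, and put
$$g=g'+V_j^\top(Y-V_jg').\tag{9}$$
Then $g$ is standard Gaussian, and $V_jg=Y$ is independent of $g'$.

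Call an item $j'\ne j$ *displaced* if, for some $k\in[P]$, the point $V_{j'}g$ is $t_k$-deep in a cell but $V_{j'}g'$ is not $t_{k+1}$-deep in that cell. Let $x_{jj'}$ be the probability that $j'$ is displaced and that $j,j'$ point to the same player under $g$.

**LEMMA 5.3.** *The shifts can be chosen so that $\sum_{j'\ne j}x_{jj'}\le\epsilon/K$ for every $j$.*

PROOF. Write $y=V_{j'}g$, $y'=V_{j'}g'$, $H=V_{j'}V_j^\top$ and $Z=V_jg'$. The vector $Z$ is independent of $g$, and $y'=y+H(Z-Y)$. Given $y$, the vector $Y$ is Gaussian with mean $H^\top y$ and covariance $I-H^\top H$. Hence, given $y$, the vector $y'$ is Gaussian with mean $y-HH^\top y$ and covariance at most $2\eta^2I$.

By (4), $|y|\le\sqrt d+\Lambda$ with probability at least $1-\delta$. In this case, for each $k\in[P]$,
$$|HH^\top y|\le\eta^2(\sqrt d+\Lambda)\le\eta\le\frac{t_k}{4P},\qquad\sqrt2\,\eta\Lambda\le\frac{t_k}{3P}.$$
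Apply Lemma 5.1(b) with $\alpha=1/P$, once for each $k$. It follows that $j'$ is displaced with probability at most $(P+1)\delta\le2P\delta$. This event does not depend on the shifts.

Now choose the shifts independently and uniformly. Given $\pi_j$, the variables $x_{jj'}/(2P\delta)$ for $j'\ne j$ are independent. Each lies in $[0,1]$ and has mean at most $1/n$. Since $\beta\ge6K$, the Chernoff bound shows that their sum exceeds $\beta$ with probability at most $2^{-\beta}\le1/(2m)$. A union bound over $j$ finishes the proof, because $2P\delta\beta=\epsilon/K$. $\square$

None of these choices depends on the utility function.

**THEOREM 5.4.** *For every $\epsilon>0$ and $m\ge n\ge4$, there exists a blind algorithm for Submodular Welfare with equal players that achieves factor $1-1/e-\epsilon$ and uses*
$$O_\epsilon\big(\log n\cdot\log m\cdot\log(m/n+\log m)\cdot\log\log m\big)$$
*random bits.*

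PROOF. We prove the factor $1-1/e-O(\epsilon)$; rescaling $\epsilon$ gives the statement.

For $0\le k\le P+1$, let $S_{i,k}(g)$ consist of the items $j$ that point to $i$ in a phase at most $k$ and for which $V_jg$ is $t_k$-deep in its cell. These sets grow with $k$ and are disjoint for different players. Put $W_k=\sum_i\mathbf E[w(S_{i,k})]$, so that
$$0=W_0\le W_1\le\dots\le W_{P+1}\le OPT.$$
Since $|g-\hat g|<\tau/8$, Lemma 5.1(a) shows that player $i$ receives a superset of $S_{i,P}(g)$. So it suffices to bound $W_P$ from below.

*The gain in one phase.* For $k\in[P]$, let $E_{jik}$ be the event that $V_jg\in A_{i+\pi_j,k}$. On this event, $j\in S_{i,k}\setminus S_{i,k-1}$. By monotonicity and submodularity,
$$w(S_{i,k})-w(S_{i,k-1})\ge\sum_j\mathbf 1[E_{jik}]\,w_{S_{i,k}-j}(j).\tag{10}$$

We estimate the term for $j$ using the coupling (9). If no item of $S_{i,k}(g)-j$ is displaced, this set is contained in $S_{i,k+1}(g')$. The event $E_{jik}$ is independent of $g'$ and has probability at least $p$. Thus the expectation of the term is at least
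$$p\,\mathbf E[w_{S_{i,k+1}}(j)]-w(\{j\})\Pr[E_{jik}\text{ and some item of }S_{i,k}(g)-j\text{ is displaced}].$$

Let $\mathrm{err}_k$ be the sum of the subtracted terms over $i$ and $j$. For fixed $j$, the events $E_{jik}$ are disjoint. Lemma 5.3 and (3) therefore give
$$\sum_k\mathrm{err}_k\le\frac\epsilon K\sum_jw(\{j\})\le\epsilon\,OPT.$$
Put $\lambda=np=(1-6\epsilon)/P$. Summing (10) over the players and applying (2), we obtain
$$W_k-W_{k-1}\ge\lambda\,(OPT-W_{k+1})-\mathrm{err}_k.$$

This is the continuous greedy recurrence of [21] with a shifted index. We rewrite it as
$$OPT-W_k\le(1-\lambda)(OPT-W_{k-1})+\lambda(W_{k+1}-W_{k-1})+\mathrm{err}_k.$$
Since $\sum_{k=1}^P(W_{k+1}-W_{k-1})\le2\,OPT$, induction gives
$$OPT-W_P\le\big((1-\lambda)^P+2\lambda+\epsilon\big)OPT\le\big(e^{-1+6\epsilon}+3\epsilon\big)OPT.$$

*The number of bits.* With probability at least $1-\epsilon$, we have $|g|\le\sqrt{T/\epsilon}$. In that case, $\hat g$ is one of at most $N=(O(T/(\tau\sqrt\epsilon)))^T$ grid points. Hence its distribution can be sampled within total variation distance $2\epsilon$ from $\lceil\log(N/\epsilon)\rceil=O_\epsilon(T\log T)$ fair bits. Welfare always lies in $[0,OPT]$, so this costs at most $2\epsilon\,OPT$. The bound follows from (8). $\square$

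*Remark.* Evaluating all $2^\rho$ allocations and returning the best one gives a deterministic algorithm with one round of queries. Together with Theorem 4.1, this determines the one-round deterministic query complexity for $n\log n\le m\le n\cdot2^{(\log n)^{o(1)}}$. It is $2^{(\log n)^{2\pm o(1)}}$ for every constant factor in $(0,1-1/e)$.

## 6. OTHER CONSEQUENCES

**Rounding in the matroid polytope.** Randomized pipage rounding and swap rounding [7] do not query the objective $f$. They turn a point $y$ of a matroid polytope into an independent set of expected value at least $F(y)$, where $F$ is the multilinear extension.

Apply any rounding procedure that makes no queries to the partition matroid of Submodular Welfare, at the point $y_{ij}=1/n$, with $m=n\lceil\log n\rceil$. With equal players, $F(y)\ge(1-1/e)OPT$ by [21], and the ground set has size $nm=\mathrm{poly}(n)$. By Theorem 4.1, preserving any constant fraction of $F(y)$ for all monotone submodular $f$ requires $\Omega(\log^2n/\log\log n)$ random bits. In particular, no such procedure has a sample space of polynomial size.

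**What remains open.** When $m=n^{1+\Theta(1)}$, our bounds place the number of bits only between $(\log n)^{2-o(1)}$ and $(\log n)^{3+o(1)}$. Theorem 5.4 is an existence result, and we have not given an efficient construction of its sample space. Finally, Theorem 4.1 shows that lists of size $\mathrm{poly}(n)$ lose a factor $\Omega((\log n/\log\log n)^{1/3})$. We do not know the true loss for such lists.

## 7. REFERENCES

[1] M. Adamczyk, R. Ueltzen and J. Vondrák. Optimal universal sets for submodular functions, arXiv:2611.23637 (2026).

[2] M.-F. Balcan and N. Harvey. Learning submodular functions, *Proc. of STOC* (2011).

[3] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function, *Proc. of STOC* (2018).

[4] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint, *Proc. of FOCS* (2024).

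[5] Z. Chase, S. Moran and A. Yehudayoff. Stability and replicability in learning, *Proc. of FOCS* (2023).

[6] C. Chekuri, R. Ueltzen and J. Vondrák. Universal set families for maximization of nonnegative submodular and XOS functions, arXiv:2609.19528 (2026).

[7] C. Chekuri, J. Vondrák and R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures, *Proc. of FOCS* (2010).

[8] L. Csirmaz. The size of a share must be large, *Journal of Cryptology* 10 (1997).

[9] P. Dixon, A. Pavan, J. Vander Woude and N. V. Vinodchandran. List and certificate complexities in replicable learning, *Proc. of NeurIPS* (2023).

[10] D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity, *J. of Computer and System Sciences* 60 (2000).

[11] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson. Spherical cubes and rounding in high dimensions, *Proc. of FOCS* (2008).

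[12] G. Last and M. Penrose. *Lectures on the Poisson Process*, Cambridge University Press, 2017.

[13] M. Ledoux. *The Concentration of Measure Phenomenon*, AMS, 2001.

[14] C. T. Li and V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma, *IEEE Trans. on Information Theory* 67 (2021).

[15] W. Li, P. Liu and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization, *Proc. of STOC* (2020).

[16] V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions, *Proc. of ACM EC* (2008).

[17] N. Nisan. The demand query model for bipartite matching, arXiv:1906.04213 (2019).

[18] N. Nisan and A. Wigderson. Hardness vs randomness, *J. of Computer and System Sciences* 49 (1994).

[19] A. Razborov. On submodular complexity measures, *Boolean Function Complexity*, Cambridge University Press, 1992.

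[20] M. Saks and S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$, *J. of Computer and System Sciences* 58 (1999).

[21] J. Vondrák. Optimal approximation for the Submodular Welfare Problem in the value oracle model, *Proc. of STOC* (2008), 67–74.

[22] Z. Zhang and R. Yeung. On characterization of entropy function via information inequalities, *IEEE Trans. on Information Theory* 44 (1998).
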